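# The Number of Stages of Half-Explicit Runge-Kutta Methods for Index 2 Systems and Constrained Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each stage of a half-explicit Runge-Kutta method for an index 2 differential algebraic equation (DAE) costs one nonlinear solve. We consider the classical methods of this kind, which have a nonzero subdiagonal and impose the constraint at every stage. We show that the least number of stages for order $p$ grows quadratically: it lies between $\frac12\lfloor (p+2)^2/4\rfloor$ and $p^2/4+O(p)$. The lower bound holds even if the order is required only for the DAEs that minimize a strictly convex quadratic function under quadratic equality constraints. For methods with distinct consecutive nodes it improves to $\lfloor p^2/4\rfloor+1$, and the constant $1/4$ is then exact. Finally, order five for general index 2 systems takes exactly seven stages.

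## 1 Introduction

A smooth function $\bar f$ can be minimized under regular constraints $\bar g(u)=0$ by integrating the index 2 DAE

$$\dot u=-\nabla\bar f(u)+D\bar g(u)^T\lambda,\qquad \dot v=-\bar B(u)v,\qquad 0=\bar g(u)-v, \tag{1.1}$$

where the matrix $\bar B$ damps the constraint violation. Schropp [12] treats the discretization of (1.1) by half-explicit Runge-Kutta methods with nonzero subdiagonal. He assumes that the nearly feasible points form a bounded set and that all equilibria are hyperbolic. For small constant step sizes the iterates then converge to an equilibrium.

These methods are attractive because of their cost. A step with $s$ stages requires $s$ nonlinear solves, whose dimension is only the number of constraints. The theorem in [12] admits every order $p$, while the half-explicit computations there use $s=p=1$. We ask how far the order can be raised with a given number of solves.

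Half-explicit methods go back to Hairer, Lubich and Roche [6]. Brasey and Hairer [3] developed their order conditions. Three stages give order three, and order four takes five stages. The fifth order method of Brasey [2] has eight stages. We refer to Hairer, Wanner [7], Ch. VII.6, and for a recent account to Sun, Ding, Liu [14].

For $p\ge5$ the only published lower bounds known to us are those inherited from ordinary differential equations (ODEs). By Butcher [4], [5], they are $s\ge p+1$, $p+2$ and $p+3$ for $p\ge5$, $7$ and $8$, respectively. Extrapolation reaches every order with $O(p^2)$ solves, see [6] and Lubich [9], but its restarts take it outside the class of [12]. The modified schemes of Murua [10] and Arnold [1] also lie outside this class and are not treated here.

We prove a quadratic lower bound and construct methods within the class that have the same growth. The lower bound comes from a triangular matrix which measures the failure of the product rule on the stages. Rank arguments for order conditions go back to Butcher [4], and spaces of stage vectors filtered by order were used by Khashin [8]. The construction combines deferred correction, see Skeel [13], with order doubling by an adjoint solution, see Pierce, Giles [11].

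## 2 The main results

We consider the DAE

$$\dot u=f(u,\lambda),\qquad 0=g(u),\qquad u(0)=u_0,\quad\lambda(0)=\lambda_0 \tag{2.1}$$

under the following assumptions.

(A1) $f$ and $g$ are of class $C^\infty$, $g(u_0)=0$ and $Dg(u_0)f(u_0,\lambda_0)=0$.

(A2) $Dg(u_0)f_\lambda(u_0,\lambda_0)$ is invertible.

The solution is denoted by $(\bar u(t),\bar\lambda(t))$. System (1.1) has this form with $(u,v)$ in place of $u$. For a feasible initial value, $v$ remains zero in the flow and in its discretization, and (1.1) reduces to

$$\dot u=-\nabla\bar f(u)+D\bar g(u)^T\lambda,\qquad 0=\bar g(u). \tag{2.2}$$

Let $A=(a_{ij})\in\mathbb R^{s,s}$ be strictly lower triangular and let $b\in\mathbb R^s$. Put $a_{s+1,j}=b_j$ and define the nodes $c_i=\sum_ja_{ij}$. One step of the half-explicit method starts with $U_1=u_0$, solves

$$K_i=hf(U_i,\Lambda_i),\qquad U_{i+1}=u_0+\sum_{j\le i}a_{i+1,j}K_j,\qquad g(U_{i+1})=0 \tag{2.3}$$

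for $i=1,\dots,s$, and returns $u_1=U_{s+1}$. As in [12] we assume

(B1) $a_{i+1,i}\ne0$ for $i=1,\dots,s$.

The implicit function theorem, applied to $g(U_{i+1})/h$, gives locally unique multipliers $\Lambda_i=\lambda_0+O(h)$ which are smooth in $h$. The method has *order $p$* for a class of systems if $u_1-\bar u(h)=O(h^{p+1})$ for each of them.

**Theorem 2.1** *Let a method (2.3) satisfy (B1). Suppose it has order $p$ for all systems (2.2), in all dimensions, in which $\bar f$ is a strictly convex quadratic, $\bar g$ has degree at most two and $D\bar g$ has full row rank. Then*

$$s\ \ge\ \tfrac12\left\lfloor (p+2)^2/4\right\rfloor . \tag{2.4}$$

*If $c_i=c_{i+1}$ holds for exactly $d$ of the indices $i=1,\dots,s-1$, then also*

$$s\ \ge\ \lfloor p^2/4\rfloor+1-d(p-1). \tag{2.5}$$

**Theorem 2.2** *For every $m\ge1$ there is a method (2.3) with (B1) and $s=m^2+5m$ which has order $2m$ for all systems (2.1) satisfying (A1), (A2). Its coefficients are rational, its nodes lie in $[0,1]$, and consecutive nodes are distinct.*

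**Theorem 2.3** *Among the methods (2.3) with (B1) that have order five for all systems (2.1) satisfying (A1), (A2), the least number of stages is seven.*

The first values compare with the ODE case as follows.

| $p$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| least $s$ for explicit ODE methods | 1 | 2 | 3 | 4 | 6 | 7 | 9 | 11 |
| bound (2.4) | 1 | 2 | 3 | 5 | 6 | 8 | 10 | 13 |
| bound (2.5) with $d=0$ | 1 | 2 | 3 | 5 | 7 | 10 | 13 | 17 |

For methods with distinct consecutive nodes, the least number of stages is thus $p^2/4+O(p)$. If many consecutive nodes may coincide, we determine the growth but leave the constant between $1/8$ and $1/4$.

The convergence theorem of [12] applies to all methods constructed here. However, $s$ solves per step yield an order of at most $\sqrt{8s}$. This is an effect of the curved constraints, since $s=p$ stages suffice for quadratic objectives with linear equality constraints. Our results concern the order only. We make no claim about the error constants or stability regions of the new methods.

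## 3 Lower bounds in the gradient case

Let $\mathbb I=(1,\dots,1)^T$ and $c=A\mathbb I$. Products and powers of vectors are taken componentwise. By (B1), the lower triangular matrix $\hat A=(a_{i+1,j})_{1\le i,j\le s}$ is invertible. We define

$$C=\operatorname{diag}(c_1,\dots,c_s),\qquad \hat C=\hat A^{-1}\operatorname{diag}(c_2,\dots,c_{s+1})\hat A,\qquad \Gamma=\hat C-C-A .$$

The matrix $\Gamma$ is lower triangular, and

$$\Gamma_{ii}=c_{i+1}-c_i,\qquad \Gamma_{11}\ne0,\qquad \Gamma_{i,i-1}=-a_{i,i-1}\ \text{ if }\ \Gamma_{ii}=0. \tag{3.1}$$

Indeed, $\Gamma_{11}=a_{21}$. If $c_i=c_{i+1}$, the diagonal block of $\hat C$ with indices $i-1,i$ is similar to $c_iI$ and hence equal to it.

On polynomials $\pi(t)$ we let the four letters act by

$$A\pi=\int_0^t\pi,\qquad C\pi=t\pi,\qquad \hat C\pi=\Big(t\int_0^t\pi\Big)',\qquad \Gamma\pi=0 .$$

By the product rule, this is compatible with the definition of $\Gamma$. A word $w$ in these letters thus yields both a vector $w\mathbb I$ and a polynomial $w1$.

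**Lemma 3.1** *Under the assumptions of Theorem 2.1, every word $w$ of length at most $p-1$ satisfies*

$$b^Tw\mathbb I=\int_0^1(w1)(t)\,dt. \tag{3.2}$$

**Proof:** By linearity we may take $w=L_n\cdots L_1$ with $L_j\in\{A,C,\hat C\}$. We use variables $\theta,\xi_0,\dots,\xi_n$ and one further variable $\omega_j$ for each $L_j\ne A$, all with initial value zero. For $\kappa\ne0$ put

$$\bar f=-\theta-\kappa\xi_0-\kappa^2\sum_{L_j=A}\xi_{j-1}\xi_j,\qquad
\bar g_j=\begin{cases}\omega_j-\kappa\xi_{j-1}+\kappa\theta\xi_j,&L_j=C,\\ \omega_j-\kappa\theta\xi_{j-1}+\kappa\xi_j,&L_j=\hat C.\end{cases}$$

The Jacobian $D\bar g$ has full row rank. For the objective $\bar f+\nu\|u\|_2^2$, the Taylor coefficients in $h$ of the local error are polynomials in $\nu$. Up to order $p$ they vanish for all large $\nu$, and therefore also for $\nu=0$.

Now replace $\xi_j,\omega_j,\lambda_j$ by $\kappa^{2j+1}\xi_j,\kappa^{2j}\omega_j,\kappa^{2j}\lambda_j$ and divide $\bar g_j$ by $\kappa^{2j}$. The method commutes with this scaling. The scaled system is polynomial in $\kappa$. At $\kappa=0$ it consists of $\dot\theta=1$, $\dot\xi_0=1$ and

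$$\begin{array}{llll}
\dot\xi_j=\xi_{j-1} & & &\text{if } L_j=A,\\
\dot\xi_j=\theta\lambda_j, & \dot\omega_j=\lambda_j, & 0=\omega_j-\xi_{j-1} &\text{if } L_j=C,\\
\dot\xi_j=\lambda_j, & \dot\omega_j=\lambda_j, & 0=\omega_j-\theta\xi_{j-1} &\text{if } L_j=\hat C.
\end{array} \tag{3.3}$$

Here the matrix in (A2) is unit lower triangular. The Taylor coefficients of the local error are therefore continuous at $\kappa=0$, and the method has order $p$ for (3.3).

The vector of stage derivatives of $\xi_j$ is $hL_j$ times that of $\xi_{j-1}$. Hence the numerical value of $\xi_n$ is $h^{n+1}b^Tw\mathbb I$. The exact value is $h^{n+1}\int_0^1w1$, and (3.2) follows. ∎

Let $V_k$ be the span of the vectors $w\mathbb I$, where $w$ runs through the words in $A,C,\Gamma$ of length at most $k$. Let $E_k\subset V_k$ be spanned by those for which $w$ contains $\Gamma$. We write $v_k=\dim V_k$ and denote the unit vectors by $\mathbf e_i$.

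**Lemma 3.2** *If (3.2) holds, then*

$$v_k\ \ge\ \dim E_k+\min(k+1,\,p-k),\qquad 0\le k\le p-1. \tag{3.4}$$

*Moreover, $\mathbf e_s\notin V_k$ for $k<\lfloor p/2\rfloor$.*

**Proof:** Let $\mu=\min(k+1,p-k)$. The rows $b^TC^j$, $0\le j<\mu$, annihilate $E_k$. Their values on $C^i\mathbb I\in V_k$, $0\le i<\mu$, form the invertible Hilbert matrix $(1/(i+j+1))$. This proves (3.4).

Suppose $\mathbf e_s\in V_k$ with $2k+2\le p$. Write $\mathbf e_s$ as a combination of vectors $w\mathbb I$, and let $\pi$ be the same combination of the polynomials $w1$. Then $\deg\pi\le k$. Since $A\mathbf e_s=0$, we have

$$0=b^TA^j\mathbf e_s=\frac1{j!}\int_0^1(1-t)^j\pi\,dt,\qquad j=1,\dots,k+1 .$$

This gives $\int_0^1(1-t)\pi^2=0$, so $\pi=0$. Thus $b_s=\int_0^1\pi=0$, contrary to (B1). ∎

**Proof of Theorem 2.1:** The *leading index* of a nonzero vector is the position of its first nonzero component. The dimension of a subspace equals the number of leading indices that occur in it. By (B1), $A$ raises a leading index $i<s$ by exactly one.

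Let $x\in V_k$ have leading index $i<s$. We claim that $i+1$ is a leading index in $E_{k+2}$. If $\Gamma_{ii}\ne0$, take $A\Gamma x$. If $\Gamma_{i+1,i+1}\ne0$, take $\Gamma Ax$. If both entries vanish, then (3.1) gives $(\Gamma x)_i=0$ and $(\Gamma x)_{i+1}=-a_{i+1,i}x_i\ne0$, so we take $\Gamma x$.

In addition, $\Gamma\mathbb I\in E_1$ has leading index 1. Therefore

$$\dim E_1=1,\qquad \dim E_{k+2}\ge v_k,\qquad \dim E_{k+2}\ge v_k+1\ \text{ for } k<\lfloor p/2\rfloor,$$

where the last inequality uses $\mathbf e_s\notin V_k$. Let $p\ge3$. We sum (3.4) over $k=0,\dots,p-1$ and use $\sum_k\min(k+1,p-k)=\lfloor(p+1)^2/4\rfloor$. This yields

$$2s\ \ge\ v_{p-1}+v_{p-2}\ \ge\ \lfloor(p+1)^2/4\rfloor+1+\lfloor p/2\rfloor=\lfloor(p+2)^2/4\rfloor .$$

For $p\le2$, (2.4) only asserts $s\ge p$, which follows from $b^TA^{p-1}\mathbb I\ne0$.

For (2.5), note that the leading index $i$ of a vector in $\ker\Gamma$ satisfies $\Gamma_{ii}=0$. Since $\Gamma V_k\subset E_{k+1}$, we obtain $\dim E_{k+1}\ge v_k-d$ for $k<\lfloor p/2\rfloor$, and $\dim E_{k+1}\ge v_k-d-1$ otherwise. Summing (3.4) now gives

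$$s\ \ge\ v_{p-1}\ \ge\ \lfloor(p+1)^2/4\rfloor-d(p-1)-(\lceil p/2\rceil-1),$$

which is (2.5). ∎

## 4 Existence of methods of high order

We identify smooth functions of $h$ with their formal Taylor series. Put $y(t)=\bar u(th)$ and $z(t)=\bar\lambda(th)$, so that $y'=hf(y,z)$. Let $G(t),M(t),H(t)$ denote $Dg,f_u,f_\lambda$ along $(y,z)$.

Let $\mathcal P_j$ be the set of vector or matrix valued series $\sum_{\nu\ge j}h^\nu\pi_\nu(t)$ with polynomials $\pi_\nu$ of degree at most $\nu-j$. Thus $\mathcal P_j=h^j\mathcal P_0$, and $\mathcal P_0$ consists of the power series in $h$ and $th$. In particular, it contains $y,z,G,M,H$. Derivatives and differences with respect to $t$ map $\mathcal P_j$ into $\mathcal P_{j+1}$.

We call a vector *available* if it is a linear combination of the $K_j$ already determined, with rational coefficients independent of $h$ and of the DAE. If $X$ is the latest stage value, the next one is specified by

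$$X^+=u_0+R+a\,hf(X,\Lambda),\qquad g(X^+)=0, \tag{4.1}$$

with an available $R$ and a rational $a\ne0$. Any sequence of $s$ such steps is an $s$-stage method (2.3) with (B1). A stage value $y(t)+O(h^2)$ has the node $t$.

**Lemma 4.1** *Let $\nu\ge2$. Suppose $\hat X,\hat X^+=u_0+O(h)$ and $\hat\Lambda=\lambda_0+O(h)$ satisfy (4.1) up to $O(h^\nu)$, and $X=\hat X+O(h^{\nu-1})$. Then $X^+=\hat X^++O(h^\nu)$ and $\Lambda=\hat\Lambda+O(h^{\nu-1})$.*

**Proof:** Subtracting the equations gives

$$X^+-\hat X^+=ah(H(0)+O(h))(\Lambda-\hat\Lambda)+O(h^\nu),\qquad (G(0)+O(h))(X^+-\hat X^+)=O(h^\nu).$$

Insert the first relation into the second and use (A2). ∎

**Lemma 4.2** *There is $\Phi\in\mathcal P_0$ such that $\Phi(1)$ is a projector onto $\ker G(1)$ and the following holds. Fix $t$ and $m\ge1$. Let*

$$g(X)=0,\qquad e=X-y(t)=O(h^{m+1}),\qquad \zeta=\Lambda-z(t)=O(h^m),$$

*and put $k=hf(X,\Lambda)-y'(t)$. Then, up to $O(h^{2m+2})$,*

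$$\begin{gathered}
G(t)e=0,\qquad k=hM(t)e+hH(t)\zeta+\tfrac h2f_{\lambda\lambda}(\zeta,\zeta),\\
\Phi(t)k+\Phi'(t)e=\tfrac h2\Phi(1)f_{\lambda\lambda}(\zeta,\zeta),
\end{gathered}\tag{4.2}$$

*where $f_{\lambda\lambda}$ is evaluated at $(u_0,\lambda_0)$.*

**Proof:** The first two relations are Taylor expansions. Define $\psi$ near $u_0$ by $Dg(u)f(u,\psi(u))=0$ and $\psi(u_0)=\lambda_0$. The Jacobian of $f(u,\psi(u))$ along $y$ is $J=M+H\,D\psi$. Differentiating the equation for $\psi$ gives $G'=-hGJ$.

Let $W\in\mathcal P_0$ solve $W'=-hWJ$, $W(1)=I$. Put $Q=H(GH)^{-1}G$ and $\Phi=W(I-Q)$. Then $\Phi H=0$. Up to terms with a right factor $G$, we have $Q=0$ and $Q'=-hQJ$, and hence $\Phi'=-h\Phi J=-h\Phi M$. Thus $\Phi'+h\Phi M=\Xi G$ for some $\Xi\in\mathcal P_0$. The third relation now follows from the first two. ∎

From now on $m$ is fixed, $n=2m$, $\delta=1/n$ and $t_i=i\delta$. The first half of the method computes a continuous approximation of order $m$.

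**Lemma 4.3** *With $m(m+3)/2$ stages we can produce a polynomial $P$ of degree at most $m$ such that $P-u_0$ has available coefficients, $P(0)=u_0$ and $P=y+O(h^{m+1})$. The last stage value is $u_0+O(h^{m+1})$.*

**Proof:** Suppose that, up to $O(h^{m+1})$, we have $P_j-y\in\mathcal P_j$ and the latest stage value $X_0$ equals $u_0$. Suppose also that $P_j(0)=u_0$. For $j=0$ this holds with $P_0=u_0$.

Put $L=m-j$ and $(\tau P)(t)=P(t+\delta)-P(t)-\delta P'(t)$. With $F_i=hf(X_i,\Lambda_i)$ we add the $L+1$ stages

$$X_{i+1}=X_i+\delta F_i+(\tau P_j)(t_i),\qquad i=0,\dots,L-1, \tag{4.3}$$

$$X_0^{\rm new}=u_0+\sum_{i=0}^L(-1)^{L-i}\binom Li\big(F_i-P_j'(t_i)\big). \tag{4.4}$$

Here and below, each stage includes its constraint as in (4.1).

Up to $O(h^{m+1})$, $\tau(P_j-y)$ equals some $\rho\in\mathcal P_{j+2}$. We look for $e,\zeta\in\mathcal P_{j+1}$ with $e(0)=0$ and

$$e(t+\delta)-e(t)=\delta h\big[f(y+e,z+\zeta)-f(y,z)\big]+\rho,\qquad g(y+e)=0 .$$

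Take $e_{j+1}=0$. For $\nu\ge j+2$, the coefficients of $h^\nu$ give

$$e_\nu(t+\delta)-e_\nu(t)=\delta H(0)\zeta_{\nu-1}+\alpha_\nu,\qquad G(0)e_\nu=\beta_\nu .$$

The polynomials $\alpha_\nu,\beta_\nu$ are determined by earlier coefficients, and they satisfy $\deg\alpha_\nu\le\nu-j-2$, $\deg\beta_\nu\le\nu-j-1$ and $\beta_\nu(0)=0$. Taking the difference of the second equation and using (A2) determines $\zeta_{\nu-1}$, of degree at most $\nu-j-2$. Summing the first equation with $e_\nu(0)=0$ determines $e_\nu$, of degree at most $\nu-j-1$. The second equation then holds, because both sides have the same differences and vanish at zero.

By Lemma 4.1, $X_i=(y+e)(t_i)+O(h^{m+1})$ and $\Lambda_i=(z+\zeta)(t_i)+O(h^m)$ along (4.3). Up to $O(h^{m+1})$, the series $y+e-P_j$ is a polynomial of degree at most $L$ that vanishes at zero. We obtain $P_{j+1}$ by adding to $P_j$ the polynomial of degree at most $L$ which vanishes at zero and equals $X_i-P_j(t_i)$ at $t_1,\dots,t_L$. Then $P_{j+1}=y+e+O(h^{m+1})$, as required.

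Similarly, $hf(y+e,z+\zeta)-P_j'$ has degree less than $L$ up to $O(h^{m+1})$, so its $L$th difference is $O(h^{m+1})$. Lemma 4.1 applied to (4.4) gives $X_0^{\rm new}=u_0+O(h^{m+1})$. This completes the induction.

Finally, up to $O(h^{m+1})$, $P_m-y\in\mathcal P_m$ is constant in $t$ and vanishes at zero. We take $P=P_m$. The number of stages is $\sum_{L=1}^m(L+1)$. ∎

**Proof of Theorem 2.2:** We continue after Lemma 4.3 and write $\equiv$ for equality up to $O(h^{2m+1})$. All remaining stages lead from a node $t$ to a node $t^+$ and have the form

$$X^+=P(t^+)+a\big(hf(X,\Lambda)-P'(t)\big)+R',$$

with an available $R'=O(h^{m+1})$. By Lemma 4.1 they satisfy the assumptions of Lemma 4.2. The quadratic terms in (4.2) are $\equiv0$.

By a *functional* we mean a linear map $\ell$ from real polynomials to vectors such that each $\ell(t^\nu)$ is available and $O(h^{m+1})$. For a matrix valued $\Psi=\sum\Psi_\nu t^\nu\in\mathcal P_0$ we put $\ell(\Psi)=\sum\Psi_\nu\ell(t^\nu)$. We say that $\ell$ has *level $j$* if $\ell(\Psi)=O(h^{m+1+j})$ for all such $\Psi$. Every functional has level 0. Since $\Psi_\nu=O(h^\nu)$, a functional that annihilates the polynomials of degree at most $j$ has level $j+1$.

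For $j=0,\dots,m$ we construct a point $Z_j=y(1)+O(h^{m+1})$, with $Z_j-u_0$ available, and a functional $\ell_j$ of level $j$ such that

$$G(1)(y(1)-Z_j)\equiv0,\qquad \Phi(1)(y(1)-Z_j)\equiv\ell_j(\Phi). \tag{4.5}$$

*The case $j=0$.* Starting from the latest stage value $X_0$, we add the $n$ stages

$$X_{i+1}=P(t_{i+1})+F_i-P'(t_i),\qquad F_i=hf(X_i,\Lambda_i),\qquad i=0,\dots,n-1 .$$

By (4.2),

$$\big(\Phi\,(y-P)\big)'(t_i)\equiv\Phi(t_i)(F_i-P'(t_i))+\Phi'(t_i)(X_i-P(t_i)).$$

We have $\Phi\,(y-P)\in\mathcal P_0$, so its derivative has degree at most $n-1$ up to $O(h^{2m+1})$. Let $w_i$ be the interpolatory quadrature weights for $[0,1]$ at $t_0,\dots,t_{n-1}$. Since $P(0)=y(0)$, (4.5) holds with $Z_0=X_n$ and

$$\ell_0(\Psi)=\sum_{i=0}^{n-1}w_i\big[\Psi(t_i)(F_i-P'(t_i))+\Psi'(t_i)(X_i-P(t_i))\big]-\Psi(1)(X_n-P(1)).$$

*The step from $j<m$ to $j+1$.* The latest stage value $X$ has the node 1. Put $r=n-j-1$ and add the stage

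$$\tilde X_r=P(t_r)+hf(X,\Lambda)-P'(1).$$

Set $\rho_{r-1}=\tilde X_r-X_r$. By a Vandermonde system we choose $j+1$ available vectors $\rho_r,\dots,\rho_{n-1}=O(h^{m+1})$ such that the functional

$$\rho(\Psi)=\sum_{i=r-1}^{n-1}\Psi(t_i)\rho_i$$

agrees with $\ell_j$ on polynomials of degree at most $j$. Then $\ell_j-\rho$ has level $j+1$, and hence $\rho$ has level $j$.

With $x_i=\tilde X_i-X_i$ and $k_i=hf(\tilde X_i,\tilde\Lambda_i)-F_i$, we define $j+1$ further stages $\tilde X_{i+1}$ by

$$x_{i+1}=x_i+\delta k_i+\rho_i,\qquad i=r,\dots,n-1. \tag{4.6}$$

Subtracting the relations (4.2) for $\tilde X_i$ and $X_i$ gives $G(t_i)x_i\equiv0$ and $\Phi(t_i)k_i+\Phi'(t_i)x_i\equiv0$. Summation by parts in (4.6) therefore yields $\rho(\Phi)\equiv\Phi(1)x_n+\sigma(\Phi)$, where

$$\sigma(\Psi)=\big(\Psi(1-\delta)-\Psi(1)\big)x_n+\sum_{i=r}^{n-1}\Theta(t_i)x_i,\qquad \Theta(t)=\Psi(t-\delta)-\Psi(t)+\delta\Psi'(t).$$

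Thus (4.5) holds for $Z_{j+1}=Z_j+x_n$ and $\ell_{j+1}=\ell_j-\rho+\sigma$. It remains to show that $\sigma$ has level $j+1$.

Put $G_+(t)=G(t+\delta)$ and

$$\Pi=I-H(G_+H)^{-1}G_+\in\mathcal P_0,\qquad N=\delta h\Pi M-H(G_+H)^{-1}(G_+-G)\in\mathcal P_1 .$$

We multiply (4.6) by $\Pi(t_i)$ and use (4.2) together with $\Pi H=0$. This gives

$$x_{i+1}\equiv(I+N(t_i))x_i+\Pi(t_i)\rho_i. \tag{4.7}$$

The relation also holds for $i=r-1$ if we set $x_{r-1}=0$.

For $\Psi\in\mathcal P_0$ we have $\Theta\in\mathcal P_2$. Hence the problem

$$\Omega(t-\delta)=\Omega(t)(I+N(t))+\Theta(t),\qquad\Omega(1-\delta)=\Psi(1-\delta)-\Psi(1)$$

has a solution $\Omega\in\mathcal P_1$. Indeed, its coefficient of $h^\nu$ is obtained by summing a polynomial of degree at most $\nu-2$ that is determined by earlier coefficients.

Multiplying (4.7) by $\Omega(t_i)$ and summing over $i=r-1,\dots,n-1$, we find $\sigma(\Psi)\equiv\rho(\Omega\Pi)$. Since $\Omega\Pi\in h\mathcal P_0$, the right-hand side is $O(h^{m+2+j})$. As $m+2+j\le2m+1$, the functional $\sigma$ has level $j+1$.

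*The last stage.* Since $\ell_m(\Phi)\equiv0$, (4.5) gives $Z_m\equiv y(1)$. We modify the very last stage by adding the available vector $Z_{m-1}-X_n$ to its right-hand side. The point $Z_m$ and the former multiplier satisfy the modified equations up to $O(h^{2m+1})$. By Lemma 4.1 the new stage value is $\equiv y(1)$, so the method has order $2m$.

The total number of stages is

$$\tfrac12m(m+3)+2m+\sum_{j=0}^{m-1}(j+2)=m^2+5m .$$

All nodes are among the $t_i$, and each stage changes the node. ∎

## 5 Methods of order five

Theorem 2.3 follows from Theorem 2.1, which gives $s\ge6$, and the next two lemmata.

**Lemma 5.1** *The following method has order five for all systems (2.1) satisfying (A1), (A2):*

$$\begin{array}{c|ccccccc}
0&\\
\frac1{10}&\frac1{10}\\
\frac15&0&\frac15\\
\frac25&0&0&\frac25\\
\frac12&0&-\frac1{10}&\frac{21}{40}&\frac3{40}\\
\frac34&0&-\frac{21}{16}&\frac{143}{32}&-\frac{231}{32}&\frac{77}{16}\\
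1&0&\frac32&-\frac{119}{44}&\frac{81}{28}&-1&\frac{24}{77}\\ \hline
&0&0&\frac{125}{198}&-\frac{125}{126}&\frac{10}9&\frac{32}{231}&\frac19
\end{array}$$

**Proof:** Put

$$\eta=\big(0,\tfrac1{100},\tfrac1{25},\tfrac3{25},\tfrac1{10},-\tfrac18,0\big),\qquad \gamma=\big(0,0,-\tfrac5{396},\tfrac5{84},-\tfrac1{18},\tfrac2{231},0\big).$$

Direct computation verifies the following relations.

(C1) $b^Tc^\nu=1/(\nu+1)$ for $\nu=0,\dots,4$.

(C2) $\sum_ja_{ij}c_j=c_i^2/2$ and $\sum_ja_{ij}(3c_j^2+\eta_j)=c_i^3$ for $i=3,\dots,8$.

(C3) $\sum_ib_ia_{ij}=b_j(1-c_j)$ and $b_j(1-c_j)^2-2\sum_ib_i(1-c_i)a_{ij}=\gamma_j$ for all $j$.

(C4) $\gamma^T\mathbb I=\gamma^Tc=\gamma^Tc^2=\gamma^T\eta=0$ and $b^T\eta^2=0$.

Let $e_i=U_i-y(c_i)$, $k_i=K_i-y'(c_i)$ and $\zeta_i=\Lambda_i-z(c_i)$. Lemma 4.1 gives $e_2=O(h^2)$. Using (C2) and $a_{i1}=0$ for $i\ge3$, it then gives $e_{i+1},k_i=O(h^3)$ and $\zeta_i=O(h^2)$ for $i=2,\dots,7$. More precisely, (C2) implies

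$$e_i=\sum_{j\ge2}a_{ij}\big(k_j-\tfrac16\eta_jh^3\bar u'''(0)\big)+O(h^4),\qquad i\ge3 .$$

Since $G(0)e_i=O(h^4)$, this triangular system gives $G(0)k_j=\frac16\eta_jh^3G(0)\bar u'''(0)+O(h^4)$. For $j\ge3$ we also have $k_j=hH(0)\zeta_j+O(h^4)$. By (A2) there is thus a vector $\chi$ such that

$$\zeta_j=\eta_jh^2\chi+O(h^3),\qquad k_j=\eta_jh^3H(0)\chi+O(h^4),\qquad j=3,\dots,7. \tag{5.1}$$

Expand $\Phi=\sum_\nu\Phi_\nu(1-t)^\nu$, where $\Phi_\nu=O(h^\nu)$. By (4.2) with $m=2$, (5.1) and $b^T\eta^2=0$,

$$O(h^6)=\sum_{i\ge3}b_i\big(\Phi(c_i)k_i+\Phi'(c_i)e_i\big)=\sum_\nu\Phi_\nu\mu_\nu,$$

where $\mu_\nu=\sum_ib_i\big((1-c_i)^\nu k_i-\nu(1-c_i)^{\nu-1}e_i\big)=O(h^3)$.

By (C1), the quadrature rule integrates $((1-t)^\nu(y-u_0))'$ up to $O(h^{6-\nu})$. Together with (C3) this yields

$$\mu_0=e_8+O(h^6),\qquad\mu_1=O(h^5),\qquad\mu_2=\sum_j\gamma_jK_j+O(h^4).$$

The last sum is $O(h^4)$ by (C4) and (5.1). Hence $\Phi(1)e_8=O(h^6)$. Since also $G(1)e_8=O(h^6)$, we conclude that $e_8=O(h^6)$. ∎

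**Lemma 5.2** *No method with (B1) and $s=6$ has order five for all systems (2.1) satisfying (A1), (A2).*

**Proof:** Assume the contrary. Put $\varepsilon=\Gamma\mathbb I$ and $\omega=A\varepsilon$. From $A\hat C=CA$ we get $\omega=c^2-2Ac$. Moreover, $\varepsilon_1=c_2\ne0$, $\omega_1=0$ and $\omega_2=c_2^2$.

We need one further family of order conditions. In the system (3.3), replace the equation $\dot\xi_0=1$ by

$$\dot\omega_0=\mu,\qquad 0=\omega_0-\theta^2,\qquad\dot\xi_0=(\mu-2\theta)^2 .$$

The exact $\xi_j$ vanish, while the stage vector of $\mu-2\theta$ is $h\varepsilon$. Hence $b^Tw\,\varepsilon^2=0$ for all words $w$ of length at most two.

By (3.4), $v_2\ge\dim E_2+3\ge5$. The rows $b^T\Gamma$, $b^T\Gamma A$ and $\gamma^T:=b^TA\Gamma$ annihilate $V_2$, so they span at most a line. As $A$ is nilpotent, $b^T\Gamma A=0$. Thus $b^T\Gamma$ is a multiple of $\mathbf e_1^T$, and $b^T\Gamma\mathbb I=0$ gives $b^T\Gamma=0$.

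By (3.1), the last two components of this equation imply $c_6=1$ and $c_5\ne1$. Consequently $\gamma_6=0$ and $\gamma_5=b_6a_{65}(1-c_5)\ne0$. It follows that $v_2=5$ and $E_2=\operatorname{span}\{\varepsilon,\omega\}$. This space is the common kernel of the four independent rows $b^T$, $b^TC$, $b^TC^2$, $\gamma^T$, so it contains $\varepsilon^2$. Its elements are determined by their first two components.

We use the following observation three times.

(∗) If $\deg\pi\le2$ and some $x\in\pi(c)+E_2$ has $x_1=\dots=x_4=0$, then $\pi$ is a multiple of $t^2-\frac45t+\frac1{10}$.

Indeed, $\gamma^Tx=0$ gives $x_5=0$, and so $(I-C)x=0$. By (3.2), $\pi$ is then orthogonal to $1-t$ and $t(1-t)$ on $[0,1]$.

With $\alpha=\varepsilon_2/c_2$ we have $C\varepsilon=\alpha\omega$. The vector $x=\varepsilon-c_2\mathbb I-(\alpha-1)c\in V_1$ satisfies $x_1=x_2=0$. Both $\Gamma x$ and $\varepsilon x$ lie in $E_2$ and vanish in their first two components, so they are zero. By (∗), the leading index $j$ of $x$ is 3 or 4. For this index $\Gamma_{jj}=0$ and $\varepsilon_j=0$.

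Put $a=a_{32}c_2\ne0$. The two formulae for $\omega$ give $\omega_3=c_3^2-2a=c_2c_3+(\alpha-1)a$, and hence

$$(\alpha+1)a=c_3(c_3-c_2). \tag{5.2}$$

*Case $j=3$.* Here $c_4=c_3$. Since $\Gamma c\in E_2$ has first component zero, $\Gamma c=\beta\omega$ for some $\beta$. By (3.1), the second and third components read $c_3-c_2=\beta c_2$ and $-a=\beta\omega_3$. So $\omega_3\ne0$, and $\alpha\omega_3=c_3\varepsilon_3=0$ forces $\alpha=0$.

Now (5.2) gives $a=c_3(c_3-c_2)$ and $\omega_3=c_3(2c_2-c_3)$. The equation $-a=\beta\omega_3$ becomes $c_3=3c_2$. As $C\varepsilon=0$, the vector $(c-c_2\mathbb I)(c-3c_2\mathbb I)-3c_2\varepsilon$ vanishes in its first four components. By (∗), $4c_2=\frac45$ and $3c_2^2=\frac1{10}$, which is impossible.

*Case $j=4$.* Here $\varepsilon_3=c_2+(\alpha-1)c_3$. The equation $c_3\varepsilon_3=\alpha\omega_3$ becomes $2\alpha a=c_3(c_3-c_2)$, so $\alpha=1$ by (5.2). Then $\varepsilon_1=\varepsilon_2=\varepsilon_3=c_2$, and $c_2c_4=\omega_4=c_4\varepsilon_4=0$. Thus $Cx=C\varepsilon-c_2c$ vanishes in its first four components. This contradicts (∗) with $\pi=-c_2t$. ∎
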